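\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hmarginratio=1:1,vmarginratio=1:1,textheight=22cm,textwidth=15.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{\textbf{Bulk behaviour of non-symmetric Hankel random matrices with bounded input densities}}
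\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-symmetric Hankel matrix carries one Hankel pattern on and below its diagonal and an independent one above it. Whether its eigenvalues have a Limiting Spectral Distribution (LSD) is a question recorded as open by Bose and Mukherjee. We prove that they do, almost surely, when the inputs are real and independent with mean $0$, variance $1$, uniformly bounded densities and uniformly bounded moments of some order greater than $2$. The limit does not depend on the input distributions. It has no atoms, has unbounded support, and is not rotation invariant: its second, fourth and sixth complex moments are $0$, $0$ and $1/6$.

Under the same assumptions we obtain the LSD of a symmetric Hankel matrix plus any non-zero real multiple of an independent skew-symmetric one. The main step is a lower bound on the small singular values of deterministic shifts of these matrices. Discrete inputs are not covered.
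\end{abstract}

\section{Introduction}

Let $\lambda_1,\ldots,\lambda_n\in\C$ be the eigenvalues of an $n\times n$ random matrix $A_n$. Its \emph{Empirical Spectral Distribution} (ESD) is the probability measure
\begin{equation}
\mu_{A_n}=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\end{equation}
When $\mu_{A_n}$ converges weakly to a non-random probability measure with probability one, that measure is called the \emph{Limiting Spectral Distribution} (LSD) of $\{A_n\}$.

A \emph{patterned matrix} has the form $((x_{L(i,j)}))_{1\le i,j\le n}$, where the $x$'s are independent \emph{input variables} and $L$ is a \emph{link function}. For symmetric links the eigenvalues are real and the method of moments is available. By this method \citet{bdj} obtained the LSDs of the symmetric Toeplitz and Hankel matrices scaled by $n^{-1/2}$, and \citet{bosesen} built a general theory.

The non-symmetric Hankel matrix $\cH_n$ has the link function
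\begin{equation}\label{eq:link}
L(i,j)=\sgn(i-j)\,(i+j),\qquad \sgn(0):=1.
\end{equation}
Writing $\xi_s=x_s$ and $\zeta_s=x_{-s}$, we have for instance
\[
\cH_4=\begin{pmatrix}
\xi_2&\zeta_3&\zeta_4&\zeta_5\\
\xi_3&\xi_4&\zeta_5&\zeta_6\\
\xi_4&\xi_5&\xi_6&\zeta_7\\
\xi_5&\xi_6&\xi_7&\xi_8
\end{pmatrix}.
\]
(Assigning the diagonal to the other triangle amounts to a transposition.) The limit law of its singular values was found by \citet{bgs}. As for the eigenvalues, \citet{bm} recorded that the existence of an LSD was unknown for the non-symmetric Toeplitz and Hankel matrices, although simulations supported it. They turned to skew-symmetric matrices, whose eigenvalues again lie on a line, and discovered that the skew-symmetric Hankel matrix $\widetilde H_n$ has an LSD different from that of the symmetric matrix $H_n$. Table~\ref{tab} lists the three matrices.

\begin{table}[htbp]
\centering
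\begin{tabular}{|c|c|c|c|c|}
\hline
Matrix & Notation & $i>j$ & $i=j$ & $i<j$\\
\hline
Symmetric Hankel & $H_n$ & $\xi_{i+j}$ & $\xi_{2i}$ & $\xi_{i+j}$\\
Skew-symmetric Hankel & $\widetilde H_n$ & $-\zeta_{i+j}$ & $0$ & $\zeta_{i+j}$\\
Non-symmetric Hankel & $\cH_n$ & $\xi_{i+j}$ & $\xi_{2i}$ & $\zeta_{i+j}$\\
\hline
\end{tabular}
\caption{The $(i,j)$-th entries of the Hankel matrices considered here.}
\label{tab}
\end{table}

Convergence of $*$-moments is known for several non-symmetric patterned matrices; see \citet{mukherjee} and \citet{bv}. For non-normal matrices it does not imply convergence of the ESD. The usual route, due to \citet{girko}, passes through $\log|\det(A_n-z)|$ and needs lower bounds on the small singular values of $A_n-z$. Such bounds underlie the circular law \citep{bai,taovu} and the elliptic law \citep{no}, where of the order of $n^2$ independent variables are present. A matrix with $O(n)$ random variables that regularises any fixed matrix was constructed by \citet{cddr}, but its pattern is designed for that purpose. In $\cH_n$ there are fewer than $4n$ variables, and a typical one occurs in a positive fraction of the rows. We know of no earlier result on the LSD of $\cH_n$, even for Gaussian inputs.

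In this article we answer the Hankel question for real, independent, standardised inputs with uniformly bounded densities and uniformly bounded $(2+\delta)$-th moments. Under these assumptions $n^{-1/2}\cH_n$ has an LSD which does not depend on the input distributions (Theorem~\ref{thm:hankel}). This law has no atoms, has unbounded support, and is neither rotation invariant nor carried by a line. Under the same assumptions, $n^{-1/2}(H_n+\gamma\widetilde H_n)$ has a universal LSD for every real $\gamma\ne0$ (Theorem~\ref{thm:elliptic}), which is the Hankel counterpart of the elliptic law. Like the proof of the circular law by \citet{bai}, our argument needs both the density and the extra moments. In particular it does not cover $\pm1$ inputs. We do not treat the Toeplitz matrix.

The main step is Theorem~\ref{thm:sv}, on small singular values, and its idea is as follows. If $n^{-1/2}\cH_n-z$ is nearly singular, it has approximate left and right null vectors $u$ and $v$. This is unlikely unless every input variable has a negligible first order effect on $u^T\cH_nv$. The Hankel pattern then forces the convolution $u*v$ to be negligible, so the Fourier transform of $u$ or of $v$ must nearly vanish at half of the frequencies. We exclude this by using the break in the pattern along the diagonal, the same feature that produces the new LSD in \citet{bm}. Because of the break, each row of the lower triangle contains two variables which are absent from all earlier rows. These suffice for a union bound over vectors with so many vanishing Fourier coefficients.

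Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:frame} introduces a class containing both of our matrices and treats their regularised determinants. Section~\ref{sec:sv} bounds the small singular values, and Section~\ref{sec:lsd} derives the LSDs.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and $\ii=\sqrt{-1}$. Euclidean and operator norms are denoted by $\|\cdot\|$, the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$, and singular values by $s_1\ge s_2\ge\cdots$. The submatrix of $G$ with rows in $Z$ and columns in $S$ is $G_{Z,S}$.

The input variables $\{\xi_s,\zeta_s:s\ge1\}$ are always real and independent. Two assumptions on them will be used.
\vskip8pt
\noindent\textbf{(M).} They have mean $0$, variance $1$, and uniformly bounded $(2+\delta)$-th absolute moments for some $\delta\in(0,1]$.
\vskip8pt
\noindent\textbf{(D).} They have densities bounded by a common constant $K$.
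\vskip8pt

For an $n\times n$ matrix $M$ and $\eta\ge0$, put
\[
\Phi_\eta(M)=\frac1{2n}\sum_{j=1}^n\log\big(s_j(M)^2+\eta^2\big),
\qquad
M^\sharp=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}.
\]
Then $\Phi_\eta$ increases with $\eta$, $\Phi_0(M)=n^{-1}\log|\det M|$, and $\Phi_\eta(M)=(2n)^{-1}\log|\det(M^\sharp-\ii\eta)|$. For $\eta>0$ the Hoffman--Wielandt inequality for singular values gives
\begin{equation}\label{eq:lip}
|\Phi_\eta(M)-\Phi_\eta(M')|\le \eta^{-1}n^{-1/2}\|M-M'\|_{\HS}.
\end{equation}
We use the following standard form of Girko's method (see \citet{bc} for a survey).

\begin{lemma}\label{lem:girko}
Suppose that
\vskip3pt
\noindent (i) $\limsup n^{-1}\|A_n\|_{\HS}^2<\infty$ almost surely, and
\vskip3pt
\noindent (ii) for each $z\in\C$, $\Phi_0(A_n-z)\to U(z)$ almost surely, where $U$ is non-random and measurable.
\vskip3pt
\noindent Then $U$ is locally integrable, and the LSD of $\{A_n\}$ exists and equals $(2\pi)^{-1}\nabla^2U$ in the sense of distributions.
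\end{lemma}

\begin{proof}
By Fubini's theorem, almost surely the convergence in (ii) holds for almost every $z$. Weyl's inequality and (i) bound $\int|\lambda|^2d\mu_{A_n}$. Hence $\{\mu_{A_n}\}$ is tight, and the functions $\Phi_0(A_n-z)=\int\log|z-\lambda|\,d\mu_{A_n}(\lambda)$ are bounded in $L^2$ of every disc. They therefore converge to $U$ in $L^1$ of every disc. Now take Laplacians.
\end{proof}

In the rest of this section $C$ is an absolute constant. \citet[Theorem 1.1]{rv15} proved that if $x\in\R^m$ has independent coordinates with densities at most $K$, then its orthogonal projection on any $d$-dimensional subspace has density at most $(CK)^d$. This yields our small ball estimate.

\begin{lemma}\label{lem:ball}
Let $x$ be as above and let $\Lambda:\R^m\to\C^n\cong\R^{2n}$ be a real-linear map of rank at least $d$. For all $y\in\C^n$ and $t>0$,
\[
\PP(\|\Lambda x-y\|\le t)\le\frac{(CKt/\sqrt d)^d}{s_1(\Lambda)\cdots s_d(\Lambda)}.
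\]
The denominator is at least $|\det(\Pi\Lambda\Pi')|$ for any real-linear contractions $\Pi':\R^d\to\R^m$ and $\Pi:\C^n\to\R^d$.
\end{lemma}

\begin{proof}
The event confines the projection of $x$ on the first $d$ right singular vectors to an ellipsoid with semi-axes $t/s_j(\Lambda)$. The last claim holds since $s_j(\Pi\Lambda\Pi')\le s_j(\Lambda)$.
\end{proof}

The next lemma is a variant of the Hilbert--Schmidt argument in the uncertainty principle of \citet{ds}.

\begin{lemma}\label{lem:minor}
Let $G$ be an $N\times N$ unitary matrix whose entries all have modulus $N^{-1/2}$. Let $S,Z\subseteq[N]$, with $S\neq\emptyset$ and $\#Z\ge(1-\alpha)N$, where $0<\alpha\le1/2$. Put $d=\lceil(1-4\alpha/3)\#S\rceil$. Then $s_d(G_{Z,S})\ge1/2$, and there are $S'\subseteq S$ and $Z'\subseteq Z$, both of size $d$, with
\[
|\det G_{Z',S'}|^{-2}\le 8^{\#S}\binom Nd .
\]
\end{lemma}

\begin{proof}
Suppose that exactly $q$ singular values of the contraction $G_{Z,S}$ are at least $1/2$. Then $(1-\alpha)\#S\le\|G_{Z,S}\|_{\HS}^2\le q+(\#S-q)/4$, so $q\ge d$. By the Cauchy--Binet formula, the squared moduli of the $d\times d$ minors of $G_{Z,S}$ add up to at least $4^{-d}$. There are at most $2^{\#S}\binom Nd$ of them.
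\end{proof}

\begin{lemma}\label{lem:count}
Let $G$ be an invertible complex $d\times d$ matrix with $\|G\|\le1$, and let $t\ge\sqrt d$. For every $y\in\C^d$,
\[
\#\{\omega\in\Z[\ii]^d:\|G\omega-y\|\le t\}\le(Ct^2/d)^d\,|\det G|^{-2}.
\]
\end{lemma}

\begin{proof}
The unit cubes centred at these points lie in $\{\omega\in\C^d:\|G\omega-y\|\le2t\}$, a set of volume $\pi^d(2t)^{2d}/(d!\,|\det G|^2)$.
\end{proof}

The last lemma says that a line of matrices spends little time near a singular matrix which it approaches transversally. It rests on the fact that a bounded rational function has variation bounded in terms of its degree, an idea familiar from \citet{spijker}.

\begin{lemma}\label{lem:line}
Let $M,E$ be $n\times n$ matrices and let $\eta,\rho>0$. The set of $t\in\R$ for which there exist unit vectors $u,v$ with
\[
\|(M+tE)v\|\le\eta,\qquad\|(M+tE)^Tu\|\le\eta,\qquad|u^TEv|\ge\rho
\]
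has Lebesgue measure at most $Cn^3\eta/\rho$.
\end{lemma}

\begin{proof}
Let $A(t)=M^\sharp+tE^\sharp$ and $G(t)=(A(t)-\ii\eta)^{-1}$. The real and imaginary parts of each entry of $G(t)$ are rational functions of $t$ of degree at most $4n$, bounded by $1/\eta$. A non-constant function of this kind takes each value at most $4n$ times, so its total variation is at most $8n/\eta$. Since $G'=-GE^\sharp G$, summing over the entries gives
\[
\int_\R\|G(t)E^\sharp G(t)\|\,dt\le Cn^3/\eta .
\]
For $t$ in the given set, take $p=(\bar u,0)$ and $q=(0,v)$. Then $\|Ap\|,\|Aq\|\le\eta$, and so
\[
\rho\le|p^*E^\sharp q|=\big|((A+\ii\eta)p)^*\,GE^\sharp G\,(A-\ii\eta)q\big|\le4\eta^2\|GE^\sharp G\|.
\]
Markov's inequality finishes the proof.
\end{proof}

\section{A common framework for Hankel matrices with a skew-symmetric part}\label{sec:frame}

Fix $\ba=(a_+,a_0,a_-)$ and $\bb=(b_+,b_0,b_-)$ in $\R^3$. Put $N=2n$ and $x=(\xi_s,\zeta_s)_{s\in[N]}\in\R^{4n}$, and define the $n\times n$ matrix $X_n=X_n(x)$ by
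\begin{equation}
(X_n)_{ij}=n^{-1/2}\big(a_\epsilon\,\xi_{i+j}+b_\epsilon\,\zeta_{i+j}\big),
\end{equation}
where $\epsilon$ is $+$, $0$ or $-$ according as $i>j$, $i=j$ or $i<j$. Call the pair $(\ba,\bb)$ \emph{admissible} if its span contains $(1,1,1)$ and also $(1,\theta,0)$ for some $\theta\ne0$. Our two examples are
\begin{align}
n^{-1/2}\cH_n:&\quad \ba=(1,1,0),\quad \bb=(0,0,1),\quad\theta=1;\label{eq:ex1}\\
n^{-1/2}(H_n+\gamma\widetilde H_n):&\quad \ba=(1,1,1),\quad \bb=(-\gamma,0,\gamma),\quad\theta=1/2.\label{eq:ex2}
\end{align}
From now on $(\ba,\bb)$ is admissible. Positive constants $C,c$ may change from line to line, and depend only on $\ba,\bb$ and the constants in whichever of (M), (D) is assumed.

For $h\in\R^N$ let $H(h)=((h_{i+j}))_{i,j\in[n]}$. Let $H^\Delta(h)$ be obtained from $H(h)$ by deleting the entries above the diagonal and multiplying the diagonal by $\theta$. Three properties are immediate from the definitions.
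\vskip8pt
\noindent\textbf{(P1).} $X_n(x)=n^{-1/2}\sum_{r=1}^{4n}x_rE_r$ with $\|E_r\|\le C$, and $\|X_n(x)\|_{\HS}\le C\|x\|$.
\vskip8pt
\noindent\textbf{(P2).} There are maps $J,J':\R^N\to\R^{4n}$, each of the form $h\mapsto(c_1h_s,c_2h_s)_{s\in[N]}$ with fixed real $c_1,c_2$, such that $X_n(Jh)=n^{-1/2}H(h)$ and $X_n(J'h)=n^{-1/2}H^\Delta(h)$.
\vskip8pt
\noindent\textbf{(P3).} If $P$ is the permutation matrix of $i\mapsto n+1-i$, then $PX_n(x)^TP=X_n(x')$, where $x'$ is a rearrangement of $x$.
\vskip8pt

Let $F=N^{-1/2}((e^{2\pi\ii lj/N}))_{l,j\in[N]}$ be the Fourier matrix. Denote its columns by $f_l$, with $l$ read modulo $N$.

\subsection{Gaussian inputs}

We need the convergence of $\Phi_\eta$ with a polynomial rate. As \citet{sv} did for the Toeplitz matrix, we embed $X_n$ in a matrix of twice the size and pass to the Fourier basis.

\begin{lemma}\label{lem:gauss}
Let the inputs be standard Gaussian. For each $\eta\in(0,1]$ there is a continuous function $U_\eta$ on $\C$ such that, for all $z$ and all $n\ge27$,
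\[
|\E\Phi_\eta(X_n-z)-U_\eta(z)|\le C\eta^{-1}n^{-1/6}.
\]
\end{lemma}

\begin{proof}
Let $Y=X_n\oplus0$ be of size $N$ and put $\varphi=\frac12\log(|z|^2+\eta^2)$, so that
\begin{equation}\label{eq:double}
\Phi_\eta(Y-z)=\tfrac12\Phi_\eta(X_n-z)+\tfrac12\varphi.
\end{equation}
Let $G_1=N^{-1/2}((\xi_{i+j}))$ and $G_2=N^{-1/2}((\zeta_{i+j}))$ be the $N\times N$ Reverse Circulants, with subscripts read modulo $N$. Then
\[
Y_{ij}=\sum_{p=1,2}m_p(i/N,j/N)(G_p)_{ij},
\]
where $m_1,m_2$ are bounded functions on the torus $(\R/\Z)^2$ which do not depend on $n$. They are locally constant off five circles, namely the diagonal and the sets where one coordinate is $0$ or $1/2$.

Take an integer $R$ with $3\le R\le n^{1/3}$. Replace $m_p$ by its Fej\'er mean of order $R$ in both variables, with coefficients $c^p_{\alpha\beta}$, $|\alpha|,|\beta|<R$, and call the resulting matrix $Y'$. At distance $t$ from the five circles, the Fej\'er mean differs from $m_p$ by at most $C/(1+Rt)$. At most $CN$ grid points have $t\in[j/N,(j+1)/N)$. Therefore
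\begin{equation}\label{eq:fejer}
\E\|Y-Y'\|_{\HS}^2\le C\sum_{j\ge0}(1+Rj/N)^{-2}\le Cn/R.
\end{equation}

We have $G_pf_l=g^p_lf_{-l}$, where $g^1=F\xi$ and $g^2=F\zeta$. The variables $g_l^p$ are orthonormal in $L^2(\PP)$ and satisfy $g^p_{-l}=\overline{g^p_l}$. Those with $0<l<n$ are independent standard complex Gaussians. Multiplication by $(e^{2\pi\ii j/N})_j$ maps $f_l$ to $f_{l+1}$, so
\begin{equation}\label{eq:band}
Y'f_l=\sum_{p=1,2}\ \sum_{|\alpha|,|\beta|<R}c^p_{\alpha\beta}\,g^p_{l+\beta}\,f_{\alpha-\beta-l},
\qquad
\E\|Y'f_l\|^2=\sum_{p,\alpha,\beta}|c^p_{\alpha\beta}|^2\le C.
\end{equation}

For $1\le q\le\lfloor n/R^2\rfloor-2$, let $I_q=\{qR^2+1,\ldots,(q+1)R^2\}$ and let $Y_q$ be the compression of $Y'$ to the span of $\{f_{\pm l}:l\in I_q\}$. All integers within $2R$ of $I_q$ lie strictly between $0$ and $n$. Hence, by \eqref{eq:band}, the law of the $2R^2\times2R^2$ matrix $Y_q$ in this basis depends on neither $q$ nor $n$. Put $\varphi_R=\E\Phi_\eta(Y_q-z)$. By \eqref{eq:lip} and \eqref{eq:band}, $|\varphi_R-\varphi|\le C/\eta$.

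Let $Y''$ be the direct sum of the $Y_q$ and of zero on the remaining basis vectors. At most $6R^2$ of these remain, so $|\E\Phi_\eta(Y''-z)-\varphi_R|\le C/(\eta R)$. Also $Y''f_l=Y'f_l$ whenever $l$ or $-l$ lies in some $I_q$ at distance at least $2R$ from its ends. This leaves out at most $Cn/R$ values of $l$, whence $\E\|Y'-Y''\|_{\HS}^2\le Cn/R$. Together with \eqref{eq:lip} and \eqref{eq:fejer}, this gives
\[
|\E\Phi_\eta(Y-z)-\varphi_R|\le C\eta^{-1}R^{-1/2}\qquad\text{for all } n\ge R^3 .
\]
Apply this to two sizes $n\le n'$ with $R=\lfloor n^{1/3}\rfloor$, and use \eqref{eq:double}. The continuous functions $\E\Phi_\eta(X_n-z)$ are thus uniformly Cauchy in $z$, at the stated rate.
\end{proof}

\begin{lemma}\label{lem:lower}
The decreasing limit $U(z):=\lim_{\eta\downarrow0}U_\eta(z)$ satisfies $U(z)\ge-C$ for all $z$.
\end{lemma}

\begin{proof}
It suffices to show that $\E\Phi_0(X_n-z)\ge-C$ for Gaussian inputs. The vectors $h^l=(\cos(2\pi ls/n))_{s\in[N]}$, $0\le l\le n/2$, are orthogonal, with squared norms $n$ or $2n$. Put $e_l=Jh^l/\|Jh^l\|$ and write $x=\sum_lg_le_l+x'$, where the $g_l$ are independent standard Gaussians, independent of $x'$.

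By the addition formula for the cosine, $H(h^l)$ is diagonal in the real trigonometric basis of $\R^n$. It has $d_l=2$ non-zero entries $\pm n/2$, except that for $l\in\{0,n/2\}$ it has $d_l=1$ non-zero entry $n$. The positions of these entries, as $l$ varies, partition the diagonal. So, given $x'$, $\det(X_n-z)$ is a polynomial of degree at most $d_l$ in $g_l$, and the coefficient of $\prod_lg_l^{d_l}$ has modulus at least $c^n$. Since $\E\log|g_l-w|\ge-C$ uniformly in $w\in\C$, factorising and integrating in one variable at a time gives $\E\log|\det(X_n-z)|\ge n\log c-Cn$.
\end{proof}

\subsection{General inputs}

Under (M), the strong law of large numbers gives
\begin{equation}\label{eq:slln}
\|x\|^2/(4n)\to1\quad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem:univ}
Assume (M), put $\kappa=\delta/100$, and fix $z\in\C$. Almost surely, $\Phi_{\eta_n}(X_n-z)\to U(z)$ for every sequence $\eta_n\to0$ with $\eta_n\ge n^{-\kappa}$.
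\end{lemma}

\begin{proof}
We use Lindeberg's replacement argument, as in \citet{chatterjee}. Let $\eta\in(0,1]$, $\chi(t)=t^2/(1+t^2)$ and $\Psi(x)=\chi(\Phi_\eta(X_n(x)-z)-U_\eta(z))$. By \eqref{eq:lip} and (P1), $\Phi_\eta(X_n(x)-z)$ is $C\beta$-Lipschitz in $x$, where $\beta=\eta^{-1}n^{-1/2}$. For Gaussian inputs, the Poincar\'e inequality and Lemma~\ref{lem:gauss} thus give $\E\Psi\le C\eta^{-2}n^{-1/3}$.

With $G=((X_n-z)^\sharp-\ii\eta)^{-1}$, we have
\[
\frac{\partial^j\Phi_\eta}{\partial x_r^j}=\frac{(-1)^{j-1}(j-1)!}{2n^{1+j/2}}\,\mathrm{Re}\tr\big((GE_r^\sharp)^j\big).
\]
Hence $|\partial^j\Psi/\partial x_r^j|\le C\beta^j$ for $j=1,2,3$. The remainder in the second order Taylor expansion of $\Psi$ about $x_r=0$ is at most $C\min(|\beta x_r|^2,|\beta x_r|^3)\le C|\beta x_r|^{2+\delta}$. Replacing the $4n$ inputs by Gaussians one at a time, we obtain
\begin{equation}\label{eq:lindeberg}
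\E\Psi\le C\eta^{-2}n^{-1/3}+Cn\beta^{2+\delta}\le C\eta^{-3}n^{-\delta/3}.
\end{equation}

Let $n_j=\lceil j^{8/\delta}\rceil$, and let $\sigma_j$ be any deterministic sequence with $n_j^{-2\kappa}\le\sigma_j\le1$ for large $j$. For $n=n_j$ and $\eta=\sigma_j$ the bound \eqref{eq:lindeberg} is $O(j^{-2})$. So $\Phi_{\sigma_j}(X_{n_j}-z)-U_{\sigma_j}(z)\to0$ almost surely.

Now let $n_j\le n<n_{j+1}$. Each row and column of $X_n$ has squared norm at most $C\|x\|^2/n$. By \eqref{eq:slln}, eventually
\[
\|X_n-(X_{n_j}\oplus0)\|_{\HS}^2\le C(n-n_j)\le Cn^{1-\delta/8}.
\]
By \eqref{eq:lip}, appending the zero block changes $\Phi_{\sigma_j}(X_{n_j}-z)$ by at most $C\sigma_j^{-1}(n-n_j)/n$. Another use of \eqref{eq:lip} gives
\[
|\Phi_{\sigma_j}(X_n-z)-\Phi_{\sigma_j}(X_{n_j}-z)|\le C\sigma_j^{-1}n^{-\delta/16}\to0.
\]
Thus $\Phi_{\sigma_j}(X_n-z)-U_{\sigma_j}(z)\to0$ almost surely, along all $n$.

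First take $\sigma_j=n_j^{-2\kappa}$, which is eventually below $\eta_n$. Since $U_{\sigma_j}\ge U$, we get $\liminf\Phi_{\eta_n}(X_n-z)\ge U(z)$. Next take $\sigma_j\equiv1/m$. This gives $\limsup\Phi_{\eta_n}(X_n-z)\le U_{1/m}(z)$ for each integer $m\ge1$, and we let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:norm}
Under (M), $\|X_n\|=O(\sqrt{\log n})$ almost surely.
\end{lemma}

\begin{proof}
Choose $p$ with $1/(2+\delta)<p<1/2$, and let $\bar x_r=x_r\mathbf 1_{(|x_r|\le N^p)}$. By the Borel--Cantelli lemma $|\xi_s|,|\zeta_s|\le s^p$ for all large $s$, so $\bar x=x$ for all large $n$. By (P1), $\|X_n(\E\bar x)\|\le Cn^{1/2-p(1+\delta)}\to0$. The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} implies that independent centred $n\times n$ matrices $Z_r$ with $\|Z_r\|\le b$ and $\sum\E\|Z_r\|^2\le\sigma^2$ satisfy
\[
\PP\Big(\Big\|\sum Z_r\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
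\]
Apply it to $Z_r=n^{-1/2}(\bar x_r-\E\bar x_r)E_r$, for which $b=Cn^{p-1/2}$ and $\sigma^2=C$. If $t$ is a large multiple of $\sqrt{\log n}$, the bound is summable in $n$.
\end{proof}

\section{Small singular values}\label{sec:sv}

In this section only (D) is assumed, and $M=X_n+B$, where $B$ is any deterministic complex matrix. No constant, and no threshold for $n$, depends on $B$. We put
\[
k_n=\lceil n/\log^3n\rceil .
\]

Regard $v\in\C^n$ as a vector of $\C^N$ by appending zeros, and write $\hat v=Fv$. For $u,v\in\C^n$ let $(u*v)_s=\sum_{i+j=s}u_iv_j$, $s\in[N]$. Then
\begin{equation}\label{eq:conv}
u^TH(h)v=\sum_sh_s(u*v)_s,\qquad\|u*v\|^2=N\sum_l|\hat u_l|^2|\hat v_l|^2 .
\end{equation}
Let $T(v,\tau)=\{i:|v_i|\ge\tau\}$. Call $v$ \emph{$\tau$-gapped} if $|\hat v_l|\le\tau$ for at least half of the $N$ indices $l$.

\begin{lemma}\label{lem:nogap}
Let $\eta,\tau>0$. The probability that there are unit vectors $u,v$, neither of them $\tau$-gapped, with $\|Mv\|\le\eta$ and $\|M^Tu\|\le\eta$, is at most $Cn^5\eta/\tau^2$.
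\end{lemma}

\begin{proof}
For such $u,v$ there is an index $l$ with $|\hat u_l|>\tau$ and $|\hat v_l|>\tau$. By \eqref{eq:conv}, $|(u*v)_s|\ge\tau^2$ for some $s$. By (P2), $(u*v)_s$ is a fixed linear combination of two of the numbers $u^TE_rv$. So $|u^TE_rv|\ge c\tau^2$ for some $r$. For a given $r$, condition on all other inputs and apply Lemma~\ref{lem:line} to $t=n^{-1/2}x_r$, whose density is at most $K\sqrt n$. Then sum over the $4n$ values of $r$.
\end{proof}

It remains to exclude gapped approximate null vectors. Splitting the sphere into classes and balancing entropy against small ball probabilities is the method of \citet{rv08}. What we prove resembles the no-gaps delocalisation of \citet{rv16}, in the Fourier basis. Those arguments use the independence of the entries, so the estimates here have to be obtained differently.

\subsection{Gapped vectors}

\begin{lemma}\label{lem:gap}
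For each $\lambda\ge1$ there is $\ell>0$ such that the following holds for all large $n$ and all $\tau\in[e^{-n},1]$. Let $\cV$ be the set of $\tau$-gapped unit vectors $v$ with
\[
1\le\#T(v,\tau)\le\lambda\,\#T(v,n^\ell\tau).
\]
Then $\PP(\|M\|\le n\text{ and }\|Mv\|\le\tau\text{ for some }v\in\cV)\le n^{-3}$.
\end{lemma}

\begin{proof}
Multiplying by a scalar of modulus one, we may restrict $\cV$ to vectors with $v_n\ge0$. We attach a label to each such $v$, and take a union bound over the labels. The constants $C$ below do not depend on $\ell$.

\vskip5pt\noindent\emph{Labels.} Let $T=T(v,\tau)$ and $m=\#T$. For $i\in T$, let $R_i$ be the power of two with $R_i\le|v_i|/\tau<2R_i$, and let $r_i=\lfloor|v_i|/\tau\rfloor$. Let $\phi_i$ be a multiple of $2\pi/R_i$ nearest to $\arg v_i$, modulo $2\pi$. Given $R_i$, each of $r_i$ and $\phi_i$ has $R_i$ possible values, except that $\phi_n=0$ if $n\in T$. Put $w_i=r_ie^{\ii\phi_i}$ on $T$ and $w_i=0$ elsewhere. Then $|v_i-\tau w_i|\le(1+2\pi)\tau$ for all $i$, so
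\begin{equation}\label{eq:approx}
\|v-\tau w\|\le8\tau\sqrt n .
\end{equation}
Apply Lemma~\ref{lem:minor} to $F$, with $\alpha=1/2$, $S=T(v,n^\ell\tau)$ and $Z=\{l:|\hat v_l|\le\tau\}$. We get $T'\subseteq T$ and $Z'\subseteq Z$, of a common size $d\ge m/(3\lambda)$, such that
\begin{equation}\label{eq:constraint}
R_i\ge n^\ell/2\ \ (i\in T'),\qquad|\det F_{Z',T'}|^{-2}\le n^{Cm},\qquad\|(Fw)_{Z'}\|\le10\sqrt n .
\end{equation}
The last inequality comes from \eqref{eq:approx}. The label of $v$ consists of its \emph{shape} $(T,T',Z',(R_i))$, its \emph{phases} $(\phi_i)$ and its \emph{moduli} $(r_i)$.

Since $R_i\le e^n$, there are at most $n^{Cm}$ shapes with a given $m$. Fix the shape and the phases. The moduli on $T\setminus T'$ can be chosen in $\prod_{i\in T\setminus T'}R_i$ ways. Once they are chosen, \eqref{eq:constraint} and Lemma~\ref{lem:count}, applied to $F_{Z',T'}\,\mathrm{diag}(e^{\ii\phi_i})$, leave at most $n^{Cm}$ choices on $T'$. So the number of labels with a given shape and given phases is at most
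\begin{equation}\label{eq:moduli}
n^{Cm-\ell m/(3\lambda)}\prod_{i\in T}R_i .
\end{equation}

Choose one representative in $\cV$ for each label that occurs. By \eqref{eq:approx}, vectors with the same label are within $16\tau\sqrt n$ of each other. On the event of the lemma, some representative $v$ therefore has $\|Mv\|\le n^2\tau$.

\vskip5pt\noindent\emph{The probability for one representative.} With $v_0=0$, we have
\[
(H^\Delta(h)v)_i=\theta h_{2i}v_i+h_{2i-1}v_{i-1}+\sum_{j\le i-2}h_{i+j}v_j .
\]
The variables $h_{2i}$ and $h_{2i-1}$ do not occur in any earlier row. For each row $i$ such that $i\in T$ or $i-1\in T$, we select variables and real output coordinates in one of three ways.
\begin{enumerate}
\item Select $h_{2i}$ and the component of the $i$-th output in the direction of $v_i\in\C$. The resulting $1\times1$ block has modulus $|\theta v_i|$.
\item Select $h_{2i-1}$ and the component in the direction of $v_{i-1}$. The block has modulus $|v_{i-1}|$.
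\item Select both variables and both real components. The determinant of the $2\times2$ block has modulus $|\theta v_iv_{i-1}\sin(\arg v_i-\arg v_{i-1})|$.
\end{enumerate}
Divide these three numbers by $\tau$, $\tau$ and $\tau^2$ respectively. Let $\rho_i$ be the largest quotient, and make the corresponding selection. The map from the selected variables to the selected outputs is block triangular, of dimension at most $4m$. By (P2) and Lemma~\ref{lem:ball}, applied to $\Lambda x=X_n(x)v$ and $y=-Bv$,
\[
\PP(\|Mv\|\le n^2\tau)\le n^{Cm}\prod_i\rho_i^{-1}.
\]

Clearly $\rho_i\ge cR_i$ if $i\in T$, and $\rho_i\ge R_{i-1}$ if $i-1\in T$. Suppose both are in $T$. Replacing the two arguments by $\phi_i$ and $\phi_{i-1}$ changes $R_iR_{i-1}|\sin(\cdot)|$ by at most $\pi(R_i+R_{i-1})\le C\rho_i$. Hence in this case
\[
\rho_i\ge cR_i\big(1+R_{i-1}|\sin(\phi_i-\phi_{i-1})|\big).
\]
Collecting the factors,
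\begin{equation}\label{eq:single}
\PP(\|Mv\|\le n^2\tau)\le n^{Cm}\prod_{i\in T}\frac{\psi_i}{R_i},
\end{equation}
where
\[
\psi_i=\begin{cases}
\big(1+R_i|\sin(\phi_{i+1}-\phi_i)|\big)^{-1},&\text{if } i+1\in T,\\
1/R_i,&\text{if } i+1\in[n]\setminus T,\\
1,&\text{if } i=n.
\end{cases}
\]

\vskip5pt\noindent\emph{The union bound.} In each of the three cases, and whatever the value of $\phi_{i+1}$,
\[
\sum_{\phi_i}\psi_i\le C\log(2R_i)\le Cn .
\]
(For $i=n$, recall that only one phase is allowed.) Summing out the phases in increasing order of $i$, we get $\sum_{(\phi_i)}\prod_i\psi_i\le(Cn)^m$. The products of the $R_i$ in \eqref{eq:moduli} and \eqref{eq:single} cancel. The required probability is therefore at most
\[
\sum_{m=1}^n n^{Cm-\ell m/(3\lambda)},
\]
which is below $n^{-3}$ once $\ell$ is large enough.
\end{proof}

\subsection{Vectors with few large coordinates}

Lemma~\ref{lem:gap} costs a power of $n$ each time the number of large coordinates is multiplied by $\lambda$. This is affordable for the last $k_n$ singular values. For the others we may use it only a bounded number of times, and we need the following lemma.

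\begin{lemma}\label{lem:sparse}
Put $Q=2^{12}$ and $\alpha_0=1/(48Q)$. Let $\cV'$ be the set of unit vectors $v$ with
\[
\#\{l:|\hat v_l|\ge N^{-1/2}\}\ge k_n\qquad\text{and}\qquad\#T(v,n^{-2})\le\alpha_0n .
\]
For all large $n$, $\PP(\|M\|\le\log n\text{ and }\|Mv\|\le1/n\text{ for some }v\in\cV')\le n^{-3}$.
\end{lemma}

\begin{proof}
Let $\tau_j=\exp(-2^j\sqrt{\log n})$, and for $v\in\cV'$ let $S_j=\{l:|\hat v_l|\ge\tau_jN^{-1/2}\}$. These sets increase with $j$, and $\#S_0\ge k_n$. So there is $j$ with $1\le j\le\lceil\log_Q(N/k_n)\rceil$ and $\#S_j\le Q\,\#S_{j-1}$. Take the least one, and write $\tau=\tau_j$, $S=S_j$ and $m=\#S\ge k_n$. Since $2^j\le3(\log n)^{1/4}$, for large $n$ we have
\begin{equation}\label{eq:tau}
1/n\le\tau\le e^{-\sqrt{\log n}},\qquad N/m\le2\log^3n .
\end{equation}

\vskip5pt\noindent\emph{Labels.} For $l\in S$ let $\omega_l$ be a Gaussian integer nearest to $\sqrt N\hat v_l/\tau$, and put $\omega_l=0$ off $S$. Then
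\begin{equation}\label{eq:approx2}
\|\hat v-\tau N^{-1/2}\omega\|\le\tau,\qquad\|\omega\|\le2\sqrt N/\tau .
\end{equation}
On $Z=[N]\setminus T(v,n^{-2})$ we have $\|v_Z\|\le n^{-3/2}\le\tau$, so $\|(F^*\omega)_Z\|\le2\sqrt N$. Apply Lemma~\ref{lem:minor} to $F^*$ with $\alpha=\alpha_0$. In view of \eqref{eq:tau}, we get $S'\subseteq S$ and $Z'\subseteq Z$, of a common size at least $(1-4\alpha_0/3)m$, with
\[
|\det(F^*)_{Z',S'}|^{-2}\le(\log n)^{Cm}.
\]
The label of $v$ is $(j,S,S',Z',\omega)$.

Fix $j$ and $m$. By \eqref{eq:tau}, there are at most $(\log n)^{Cm}$ choices of $(S,S',Z')$. The set $S\setminus S'$ has at most $q=\lceil4\alpha_0m/3\rceil\le2\alpha_0m$ elements. By \eqref{eq:approx2} and Lemma~\ref{lem:count} with $G=I_q$, the restriction of $\omega$ to this set can be chosen in at most $(CN/(q\tau^2))^q\le(\log n)^{Cm}\tau^{-4\alpha_0m}$ ways. Given that restriction, Lemma~\ref{lem:count} with $G=(F^*)_{Z',S'}$ and $t=2\sqrt N$ leaves at most $(\log n)^{Cm}$ choices on $S'$. So the number of labels is at most
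\begin{equation}\label{eq:labels}
(\log n)^{Cm}\,\tau^{-m/(12Q)}.
\end{equation}
Again choose a representative for each label. By \eqref{eq:tau} and \eqref{eq:approx2}, on the event of the lemma some representative $v$ has $\|Mv\|\le3\tau\log n$.

\vskip5pt\noindent\emph{The probability for one representative.} Let $\Gamma$ be the complex $n\times N$ matrix with $\Gamma h=n^{-1/2}H(h)v$. On $S_{j-1}$ we have $|\hat v_l|^2\ge\tau/N$, because $\tau_{j-1}^2=\tau$. By \eqref{eq:conv}, for every $u\in\C^n$,
\[
\|\Gamma^Tu\|^2=2\sum_l|\hat u_l|^2|\hat v_l|^2\ge\frac\tau n\,\|F_{S_{j-1},[n]}\,u\|^2 .
\]
Put $d=\lceil m/(3Q)\rceil$. As $F$ is symmetric and $\#S_{j-1}\ge m/Q$, Lemma~\ref{lem:minor} with $Z=[n]$ and $\alpha=1/2$ gives $s_d(\Gamma)\ge\frac12\sqrt{\tau/n}$. The restriction of $\Gamma$ to real vectors has Gram matrix $\frac12(\Gamma^*\Gamma+\overline{\Gamma^*\Gamma})\ge\frac12\Gamma^*\Gamma$. Its $d$-th singular value is thus at least $c\sqrt{\tau/n}$ as well. By (P2) and Lemma~\ref{lem:ball},
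\[
\PP(\|Mv\|\le3\tau\log n)\le\big(C\sqrt{\tau n/d}\,\log n\big)^d\le(\log n)^{Cm}\,\tau^{m/(6Q)}.
\]
The product of this bound and \eqref{eq:labels} is $(\log n)^{Cm}\tau^{m/(12Q)}$, which is at most $e^{-m}$ for large $n$ by \eqref{eq:tau}. Summing over $j$ and over $m\ge k_n$ proves the lemma.
\end{proof}

\subsection{The two lower bounds}

\begin{theorem}\label{thm:sv}
Let $(\ba,\bb)$ be admissible and assume (D). There is a constant $C_0$ such that, for all large $n$ and every deterministic matrix $B$, the matrix $M=X_n+B$ satisfies
\begin{align}
\PP\big(\|M\|\le n,\ \ s_n(M)\le e^{-C_0\log^2n}\big)&\le n^{-2},\label{eq:sva}\\
\PP\big(\|M\|\le\log n,\ \ s_{n-k_n+1}(M)\le n^{-C_0}\big)&\le n^{-2}.\label{eq:svb}
\end{align}
\end{theorem}

\begin{proof}
The reversal $P$ permutes the moduli of the coordinates of $v$, and also those of $\hat v$. So, by (P3), Lemmas~\ref{lem:gap} and \ref{lem:sparse} hold for $M^T$ as well as for $M$.

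We first prove \eqref{eq:sva}. Take $\ell$ from Lemma~\ref{lem:gap} with $\lambda=2$. Let $\tau_j=n^{-1-\ell j}$, $j_*=\lceil\log_2n\rceil$ and $\tau=\tau_{j_*}$. Every unit vector $v$ has $\#T(v,\tau_0)\ge1$, so there is $j\in[j_*]$ with $\#T(v,\tau_j)\le2\,\#T(v,\tau_{j-1})$. If $v$ is $\tau$-gapped, it is also $\tau_j$-gapped. Apply Lemma~\ref{lem:gap} for each $j\in[j_*]$, to $M$ and to $M^T$. Outside an event of probability $2j_*n^{-3}$, if $\|M\|\le n$ then no $\tau$-gapped unit vector $v$ has $\|Mv\|\le\tau$ or $\|M^Tv\|\le\tau$.

Put $\eta=n^{-8}\tau^2$. If in addition $s_n(M)\le\eta$, there are unit vectors $u,v$ with $\|Mv\|\le\eta$ and $\|M^Tu\|\le\eta$, and neither is $\tau$-gapped. By Lemma~\ref{lem:nogap} this has probability at most $Cn^{-3}$. Since $\eta\ge e^{-C\log^2n}$, \eqref{eq:sva} follows.

For \eqref{eq:svb}, take $\ell$ from Lemma~\ref{lem:gap} with $\lambda=1/\alpha_0$, and put $\tau=n^{-2-\ell}$ and $\eta=n^{-8}\tau^2$. Discard the exceptional events of Lemmas~\ref{lem:gap} and \ref{lem:sparse} for $M$ and $M^T$. Suppose that $\|M\|\le\log n$ and $s_{n-k_n+1}(M)\le\eta$. Then $\|Mv\|\le\eta\|v\|$ on a subspace $V$ of dimension $k_n$.

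Take an extreme point of the compact convex set $\{y\in FV:\max_l|y_l|\le1\}$. It has at least $k_n$ coordinates of modulus one. Otherwise some non-zero element of $FV$ would vanish at all those coordinates, and we could move in both directions along it. After normalising, we obtain a unit vector $v\in V$ with $|\hat v_l|\ge N^{-1/2}$ for at least $k_n$ indices $l$. By Lemma~\ref{lem:sparse}, $\#T(v,n^{-2})>\alpha_0n$. Hence $1\le\#T(v,\tau)\le n\le\lambda\,\#T(v,n^\ell\tau)$, and by Lemma~\ref{lem:gap} $v$ is not $\tau$-gapped.

The same argument for $M^T$ gives a unit vector $u$, not $\tau$-gapped, with $\|M^Tu\|\le\eta$. By Lemma~\ref{lem:nogap} the existence of such a pair has probability at most $Cn^{-3}$. This proves \eqref{eq:svb}.
\end{proof}

\section{The limiting spectral distributions}\label{sec:lsd}

\subsection{LSD of $X_n$}

\begin{theorem}\label{thm:main}
Let $(\ba,\bb)$ be admissible, and suppose that the inputs satisfy (M) and (D). Then for every $z\in\C$,
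\begin{equation}\label{eq:logdet}
\frac1n\log|\det(X_n-z)|\to U(z)\quad\text{almost surely}.
\end{equation}
The LSD of $X_n$ exists and equals $(2\pi)^{-1}\nabla^2U$. It depends only on $(\ba,\bb)$ and has no atoms.
\end{theorem}

\begin{proof}
Fix $z$, and put $M=X_n-z$ and $\sigma=n^{-\kappa/3}$. By Lemmas~\ref{lem:lower} and \ref{lem:univ}, $\Phi_\sigma(M)$ and $\Phi_{\sigma^3}(M)$ converge almost surely to the same finite limit $U(z)$. Let $q_n$ be the number of singular values of $M$ not exceeding $\sigma^2$. Then
\[
\Phi_\sigma(M)-\Phi_{\sigma^3}(M)\ge\frac{q_n}{2n}\log\frac{\sigma^2}{2\sigma^4},
\]
and so $q_n=o(n/\log n)$ almost surely.

By Lemma~\ref{lem:norm}, eventually $\|M\|\le\log n$. Theorem~\ref{thm:sv} and the Borel--Cantelli lemma then show that, eventually, all singular values of $M$ exceed $e^{-C_0\log^2n}$, and all but at most $k_n$ exceed $n^{-C_0}$. Splitting the singular values at $\sigma^2$ and at $n^{-C_0}$, we obtain
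\begin{align*}
0\le\Phi_{\sigma^3}(M)-\Phi_0(M)&=\frac1{2n}\sum_{j=1}^n\log\Big(1+\frac{\sigma^6}{s_j(M)^2}\Big)\\
&\le\sigma^2+\frac{Cq_n\log n}{n}+\frac{Ck_n\log^2n}{n}\to0 .
\end{align*}
This proves \eqref{eq:logdet}. Condition (i) of Lemma~\ref{lem:girko} follows from (P1) and \eqref{eq:slln}, so the LSD exists and equals $(2\pi)^{-1}\nabla^2U$. It is universal because $U$ was defined through Gaussian inputs.

Finally, suppose the LSD had an atom of mass $p>0$ at $w$. Then $U(z)-p\log|z-w|$ would agree almost everywhere with a subharmonic function, which is bounded above near $w$. This contradicts Lemma~\ref{lem:lower}.
\end{proof}

\begin{remark}
The formula $(2\pi)^{-1}\nabla^2\lim_{\eta\downarrow0}U_\eta$ is the one by which \citet{brown} defined the spectral measure of a non-normal operator. Thus the LSD is the law predicted by the limiting singular value distributions of the matrices $X_n-z$. The content of \eqref{eq:logdet} is that the limits $n\to\infty$ and $\eta\downarrow0$ may be interchanged.
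\end{remark}

\subsection{LSD of $n^{-1/2}\cH_n$}

To describe this limit we use the language of words from \citet{bosesen}. A word $w=w[1]\cdots w[2k]$, taken up to renaming of its letters, is \emph{pair-matched} if every letter occurs twice. It is \emph{symmetric} if, moreover, the two positions of each letter have opposite parity. Let $\mathcal S_{2k}$ be the set of symmetric words of length $2k$. Given $w\in\mathcal S_{2k}$, a real number $\nu_0$ and a real number $t_a$ for each letter $a$, define
\begin{equation}\label{eq:walk}
\nu_j=t_{w[j]}-\nu_{j-1},\qquad1\le j\le2k.
\end{equation}
The symmetry of $w$ gives $\nu_{2k}=\nu_0$. Let $p_{\cH}(w)$ be the Lebesgue measure of the set of $(\nu_0,(t_a))\in\R^{k+1}$ for which all $\nu_j$ lie in $[0,1]$, and the step $\nu_j-\nu_{j-1}$ has the same sign at the two positions of each letter.

\begin{theorem}\label{thm:hankel}
If the inputs satisfy (M) and (D), then $n^{-1/2}\cH_n$ has an LSD $\cL_{\cH}$, which does not depend on the input distributions. This law has no atoms and has unbounded support. All its moments are finite, $\int z^{2k-1}d\cL_{\cH}=0$ for $k\ge1$, and
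\begin{equation}\label{eq:moments}
\int z^{2k}\,d\cL_{\cH}=\sum_{w\in\mathcal S_{2k}}p_{\cH}(w).
\end{equation}
For $k=1,2,3$ this equals $0$, $0$ and $1/6$. In particular $\cL_{\cH}$ is not rotation invariant, and it is carried neither by a line nor by the union of the two axes.
\end{theorem}

\begin{proof}
Existence, universality and the absence of atoms follow from Theorem~\ref{thm:main} and \eqref{eq:ex1}. For the rest we may take Gaussian inputs. Put $X_n=n^{-1/2}\cH_n$.

A \emph{circuit} is a map $\pi:\{0,\ldots,2k\}\to[n]$ with $\pi(0)=\pi(2k)$. By Wick's formula,
\begin{equation}\label{eq:wick}
\frac1n\E\tr X_n^{2k}=\frac1{n^{k+1}}\sum_{w}\#\Pi^*(w).
\end{equation}
Here $w$ runs over the pair-matched words, and $\Pi^*(w)$ is the set of circuits for which $L(\pi(j-1),\pi(j))$, with $L$ as in \eqref{eq:link}, agrees at the two positions of each letter. Traces of odd powers have mean zero.

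A circuit whose sums $\pi(j-1)+\pi(j)$ agree at equal letters is determined by $\pi(0)$ and the values $\pi(j)$ at the first positions of the letters. So there are at most $n^{k+1}$ such circuits. The same expansion for $(X_n^*X_n)^k$, together with Weyl's inequality, therefore gives
\[
\E\int|z|^{2k}d\mu_{X_n}\le\frac1n\E\tr(X_n^*X_n)^k\le(2k-1)!! .
\]
By uniform integrability, all moments of $\cL_{\cH}$ are finite, and $\int z^j d\cL_{\cH}=\lim n^{-1}\E\tr X_n^j$ for every $j$.

Parametrise the circuits in $\Pi^*(w)$ by $\pi(0)$ and the $k$ common sums. If $w$ is not symmetric, $\pi(2k)=\pi(0)$ is a non-trivial linear condition on these parameters, and $\#\Pi^*(w)=O(n^k)$. If $w$ is symmetric, the corresponding term of \eqref{eq:wick} is a Riemann sum for $p_{\cH}(w)$. The boundary of the region lies in finitely many hyperplanes, since each $\nu_j$ and each step depends non-trivially on $\nu_0$. This proves \eqref{eq:moments}.

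\vskip5pt
If $w[j]=w[j+1]$, then $\nu_{j+1}=\nu_{j-1}$ and the two steps have opposite signs, so $p_{\cH}(w)=0$. The only symmetric word of length at most $6$ without such a double letter is $abcabc$. For this word,
\[
\nu_3-\nu_0=\nu_1-\nu_4=\nu_5-\nu_2=:d .
\]
Use the coordinates $d$ and $y_j=(\nu_j+\nu_{j+3})/2$, $j=0,1,2$. This change of variables preserves Lebesgue measure. The condition that all $\nu_j$ lie in $[0,1]$ says that the $y_j$ lie in a fixed interval of length $1-|d|$. The two steps of the three letters are $y_1-y_0\pm d$, $y_2-y_1\pm d$ and $y_0-y_2\pm d$. So the sign conditions say that the $y_j$ are more than $|d|$ apart. Hence
\[
p_{\cH}(abcabc)=\int_{-1/3}^{1/3}(1-3|t|)^3\,dt=\frac16 .
\]
A rotation invariant law would have $\int z^6=0$. A centred law on a line with $\int z^2=0$ is $\delta_0$, and so is a law on the two axes with $\int z^4=0$. All three possibilities are thus excluded.

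\vskip5pt
It remains to show that the support is unbounded. As \citet{bdj} did in the symmetric case, we show that the moments grow faster than exponentially. Let $2k=6m$, and consider the $(m!)^3$ symmetric words in which the two positions of each letter are congruent modulo $3$. Let $c_j$ be $1/6$, $1/2$ or $5/6$ according as $j\equiv0,1$ or $2\pmod 3$. Write $t_{w[j]}=c_{j-1}+c_j+y_{w[j]}$, which is consistent for these words. By \eqref{eq:walk},
\begin{equation}\label{eq:dev}
(-1)^j(\nu_j-c_j)=(\nu_0-c_0)+\sum_{i\le j,\ i\text{ even}}y_{w[i]}-\sum_{i\le j,\ i\text{ odd}}y_{w[i]} .
\end{equation}
If $|\nu_j-c_j|<1/6$ for all $j$, then every $\nu_j$ lies in $[0,1]$ and the sign of the $j$-th step depends only on $j$ modulo $3$. All the conditions defining $p_{\cH}(w)$ then hold.

Take the $3m$ variables $y_a$ independent and uniform on $[-\varepsilon,\varepsilon]$, where $\varepsilon=1/(36\sqrt m)$. Each sum in \eqref{eq:dev} involves distinct letters. By Kolmogorov's inequality, with probability at least $1/2$ both sums stay below $1/18$ in modulus for all $j$. Allowing $|\nu_0-c_0|<1/18$, we get $p_{\cH}(w)\ge(2\varepsilon)^{3m}/18$. All terms of \eqref{eq:moments} are non-negative, so
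\[
\int|z|^{6m}d\cL_{\cH}\ge\int z^{6m}d\cL_{\cH}\ge\frac{(m!)^3}{18\,(18\sqrt m)^{3m}} .
\]
The $6m$-th root of the right side is at least $cm^{1/4}$, and the proof is complete.
\end{proof}

\begin{remark}
The word $abcabc$ is also the one by which \citet{bm} distinguished the LSD of $n^{-1/2}\widetilde H_n$ from that of $n^{-1/2}H_n$. Here it is the first word to break the rotational symmetry.
\end{remark}

\subsection{LSD of $n^{-1/2}(H_n+\gamma\widetilde H_n)$}

\begin{theorem}\label{thm:elliptic}
Let $H_n$ and $\widetilde H_n$ be the independent matrices of Table~\ref{tab}, with inputs satisfying (M) and (D). For every real $\gamma\ne0$, the LSD of $n^{-1/2}(H_n+\gamma\widetilde H_n)$ exists, depends only on $\gamma$, and has no atoms. For $\gamma=\pm1$ it is the image of $\cL_{\cH}$ under $z\mapsto\sqrt2\,z$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main} and \eqref{eq:ex2}. For Gaussian inputs, $\xi_s-\zeta_s$ and $\xi_s+\zeta_s$ are independent with variance $2$. So $H_n\pm\widetilde H_n$ agrees with a copy of $\sqrt2\,\cH_n$ off the diagonal. After scaling by $n^{-1/2}$, the difference has bounded expected Hilbert--Schmidt norm. By \eqref{eq:lip} the two matrices have the same functions $U_\eta$, and hence the same LSD.
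\end{proof}

\begin{remark}
Assumption (D) enters only through Theorem~\ref{thm:sv}. For discrete inputs satisfying (M), the same LSDs would follow from \eqref{eq:sva} and \eqref{eq:svb} with $B=-zI$, but our proof of these bounds does not apply. The moments beyond the second are used in Lemmas~\ref{lem:univ} and \ref{lem:norm}. We do not know whether either assumption can be dropped, or whether $\cL_{\cH}$ has a density.
\end{remark}

\end{document}
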